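# Delayed Armijo Step Sizes in the Double Inertial Relaxed Tseng Algorithm for Monotone Affine Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The double inertial relaxed algorithm of Wei, Liu and Wang is analyzed as a line search method, but its listing updates the step size after the new iterate has been formed. We ask what happens if the instructions are executed in that order. The search then becomes a delayed rule of Barzilai–Borwein type, with no trial evaluations and no restriction linking consecutive step sizes. We prove that the delayed algorithm converges strongly for every solvable, unconstrained problem with a continuous monotone affine operator on a Hilbert space. The inertial and relaxation parameters obey the original conditions, and the Armijo constant $\mu$ must be below a very small bound that depends only on the inertial parameter $\sigma$. No symmetry or invertibility is needed. Without inertia, $\mu\le 1/8$ suffices, and every $\mu<1$ suffices if the linear part is also normal. Exact examples show that the iterates can be unbounded for nonlinear operators, and for nonnormal linear operators when $\mu$ is close to 1 and the backtracking factor is small. Without inertia or relaxation, one linear constraint can also cause divergence.

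**Keywords:** Tseng's extragradient algorithm; double inertia; delayed step size; Barzilai–Borwein method; monotone operator

## 0 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The solution set of the Variational Inequality Problem (VIP) is

$$S=\{t\in C:\langle At,h-t\rangle\ge0,\ \forall h\in C\}.$$

For monotone $A$, Tseng [1] proposed to pass from a point $h$ to a point $\omega$ by

$$s=P_C(h-\lambda Ah),\qquad \omega=s+\lambda(Ah-As).$$

This step does not increase the distance to any solution if

$$\lambda\|Ah-As\|\le\mu\|h-s\|,\qquad \mu\in(0,1). \tag{1}$$

Since $s$ depends on $\lambda$, an Armijo search for (1) pays one projection and one evaluation of $A$ per trial.

Wei, Liu and Wang [2] combined Tseng's step with the double inertia of Yao et al. [3], and treated quasimonotone, uniformly continuous operators. Their analysis assumes that (1) holds for the step size that produced $s$. Their listing, however, takes an initial step size as input, computes $s_\tau$ and the next iterate, and only then updates the step size. Executed in this order, it selects the largest $\lambda_{\tau+1}\in\{\gamma l,\gamma l^2,\dots\}$ with

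$$\lambda_{\tau+1}\|Ah_\tau-As_\tau\|\le\mu\|h_\tau-s_\tau\|. \tag{2}$$

Rule (2) uses only quantities that are already known, and the step it selects is never tested at the point where it is used. Does this cheaper algorithm converge? The theorem of Ref. [2] concerns the true line search and does not decide the question.

Two lines of earlier work are close. The first consists of search-free methods for VIP. Liu and Yang [4] use

$$\lambda_{\tau+1}=\min\Big\{\frac{\mu\|h_\tau-s_\tau\|}{\|Ah_\tau-As_\tau\|},\ \lambda_\tau+\pi_\tau\Big\},\qquad \pi_\tau\ge0,\quad \sum\pi_\tau<\infty .$$

Malitsky [5] and Ou et al. [6] allow geometric growth of the step size in other schemes. These results cover nonlinear and constrained problems, but each bounds the new step size in terms of earlier ones. Rule (2) has no such safeguard.

The second line begins with Barzilai and Borwein [7]. The quotient in (2) has the form of the geometric mean of their two step sizes, studied by Dai et al. [8]. The convergence theory of delayed gradient steps, from Raydan [9] and Friedlander et al. [10] to the Hilbert space results of Yang and Yuan [11], rests on the spectral decomposition of a symmetric positive operator. For unsymmetric equations, Dai et al. [12] analyzed two variables. We know of no published convergence theorem for an unsafeguarded rule of this kind that covers all monotone linear operators.

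We prove such a theorem for solvable equations $Bx=b$, where $B$ is bounded and monotone and $\mu$ is small. The bound on $\mu$ does not depend on $B$, the dimension, the starting data or $\gamma$, so individual steps may exceed $1/\|B\|$ by an arbitrarily large factor. The idea is to apply a negative power of $B+\delta I$ to the whole trajectory. Unless the residuals are already summable, the smoothed trajectory eventually satisfies the *undelayed* test. Theorem 1 treats double inertia, and Theorems 2 and 3 give explicit ranges of $\mu$ without inertia. Section 3 contains the divergent examples.

## 1 Preliminaries

**Definition 1** A bounded linear operator $B$ on $H$ is *monotone* if $\langle Bx,x\rangle\ge0$ for all $x$, and *normal* if $BB^*=B^*B$.

In this section $B$ is bounded, linear and monotone. For $t\ge0$ put $J_t=(I+tB)^{-1}$, which exists by the Lax–Milgram theorem. Expanding squares gives

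$$\|(I-tB)x\|^2\le\|x\|^2+t^2\|Bx\|^2\le\|(I+tB)x\|^2. \tag{3}$$

Hence $J_t$ and $I-J_t=tBJ_t$ have norm at most 1.

Let $P$ be the orthogonal projection onto $\ker B$. If $Bx=0$, then $\langle(B+B^*)x,x\rangle=0$, so $(B+B^*)x=0$. By symmetry, $\ker B=\ker B^*$. Thus $PB=BP=0$, and the range of $B$ is dense in $(\ker B)^\perp$.

Part 1) of the next lemma is the linear case of Tseng's estimate [1]. Part 2) is Kato's inequality [13].

**Lemma 1** Let $x\in H$, $\lambda>0$, $n_j=\lambda^j\|B^jx\|$ and $u=\lambda B(I-\lambda B)x$. Then:

1) $\|x-u\|^2\le n_0^2-n_1^2+n_2^2$;

2) $\|Bx\|^2\le2\|x\|\,\|B^2x\|$;

3) $n_1\le\|u\|+2n_0$ and $n_2\le2\|u\|+2n_0$.

**Proof** With $s=x-\lambda Bx$, expansion gives $\|x-u\|^2+2\lambda\langle Bs,s\rangle=n_0^2-n_1^2+n_2^2$, which proves 1). In particular, $\|Bx\|^2\le\lambda^{-2}\|x\|^2+\lambda^2\|B^2x\|^2$. Taking the infimum over $\lambda$ proves 2). By 2), $n_1\le n_0+n_2/2$. Together with $n_2\le\|u\|+n_1$, this proves 3). ∎

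The following lemma is a perturbed form of the strong convergence of products of linear resolvents; compare Brézis and Lions [14].

**Lemma 2** Let $z_{\tau+1}=z_\tau-c_\tau Bs_\tau$, where $\inf c_\tau>0$ and $\sum\|z_{\tau+1}-s_\tau\|^2<\infty$. Then $z_\tau\to Pz_1$ strongly.

**Proof** Fix $k$ and let $R_\tau=J_{c_{\tau-1}}\cdots J_{c_k}$, with $R_k=I$. By (3),

$$\|R_{\tau+1}x\|^2+c_\tau^2\|R_{\tau+1}Bx\|^2\le\|R_\tau x\|^2 .$$

So the contractions $R_\tau$ tend pointwise to zero on the range of $B$, and hence on its closure. They fix $\ker B$. Therefore $R_\tau z_k\to Pz_k=Pz_1$.

Put $r_\tau=z_\tau-R_\tau z_k$, $f_\tau=z_{\tau+1}-s_\tau$ and $q=r_\tau-r_{\tau+1}$. Then $q=c_\tau B(r_{\tau+1}-f_\tau)$, so $\langle q,r_{\tau+1}\rangle\ge\langle q,f_\tau\rangle$. It follows that

$$\|r_{\tau+1}\|^2\le\|r_\tau\|^2-\|q\|^2-2\langle q,f_\tau\rangle\le\|r_\tau\|^2+\|f_\tau\|^2 .$$

Since $r_k=0$, we get $\limsup\|z_\tau-Pz_1\|^2\le\sum_{\tau\ge k}\|f_\tau\|^2$. Now let $k\to\infty$. ∎

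The next lemma replaces the spectral projections that a nonnormal operator lacks.

**Lemma 3** Given $t_1,\dots,t_n>0$, there are linear operators $\Pi_0,\dots,\Pi_n$ of norm at most 1 and with sum $I$ such that, for each pair $(i,k)$,

$$\|\Pi_ix\|\le\|J_{t_k}x\|\ \ \forall x\in H\qquad\text{or}\qquad\|\Pi_ix\|\le t_k\|Bx\|\ \ \forall x\in H .$$

**Proof** Relabel so that $t_1\le\dots\le t_n$, and set $t_0=0$. Define $\Pi_n=J_{t_n}$ and

$$\Pi_i=J_{t_i}-J_{t_{i+1}}=(t_{i+1}-t_i)BJ_{t_{i+1}}J_{t_i},\qquad 0\le i<n .$$

Then $\|\Pi_ix\|\le\|J_{t_i}x\|$ for all $i$, and $\|\Pi_ix\|\le t_{i+1}\|Bx\|$ for $i<n$. The second alternative follows for $k>i$. For $0<s\le t$ we have $J_t=[\frac stI+(1-\frac st)J_t]J_s$, so $\|J_tx\|\le\|J_sx\|$. This gives the first alternative for $k\le i$. ∎

**Lemma 4** Let $1/2\le\rho^3<1$, $\theta_k\in[0,1]$, $m_k\in[0,\rho^3]$ and $\eta\ge0$. For $x_0,\dots,x_n\in H$, put

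$$h_k=x_k+\theta_k(x_k-x_{k-1}),\qquad e_k=x_k+m_k(x_k-x_{k-1})-x_{k+1}.$$

Suppose that each $k\in\{2,\dots,n-1\}$ satisfies

$$\text{a) }\|e_k\|\le\eta\qquad\text{or}\qquad\text{b) }\max\{\|h_{k-1}\|,\|e_{k-1}\|\}\le\eta .$$

Then, for $0\le k\le n$,

$$\|x_k\|\le\|h_n\|+\rho^{k-1}\max\{\|x_0\|,\|x_1\|\}+3\eta\rho^{-n}(1-\rho)^{-2}.$$

**Proof** In case a),

$$\|x_k\|\le\frac{\|x_{k+1}\|+m_k\|x_{k-1}\|}{1+m_k}+\eta .$$

In case b), the identity

$$x_k=\frac{\theta_{k-1}-m_{k-1}}{1+\theta_{k-1}}x_{k-2}+\frac{1+m_{k-1}}{1+\theta_{k-1}}h_{k-1}-e_{k-1}$$

gives $\|x_k\|\le\rho^3\|x_{k-2}\|+3\eta$. At the last index, $\|x_n\|\le(\|h_n\|+\theta_n\|x_{n-1}\|)/(1+\theta_n)$.

Let $F=\max_k\rho^{-k}(\|x_k\|-\|h_n\|)_+$. If the maximum is attained at some $k\le1$, then $F\le\rho^{-1}\max\{\|x_0\|,\|x_1\|\}$. Otherwise, insert $\|x_j\|\le\|h_n\|+F\rho^j$ into the estimate that holds at a maximizing index. This gives $F\le\kappa F+3\eta\rho^{-n}$, where

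$$\kappa=\max\Big\{\max_{0\le m\le\rho^3}\frac{\rho+m/\rho}{1+m},\ \rho,\ \frac1{2\rho}\Big\}=\frac{\rho}{1-\rho+\rho^2}.$$

Since $1-\kappa\ge(1-\rho)^2$, the conclusion follows in both cases. ∎

## 2 Algorithm and Convergence Analysis

**Assumptions:**

(A1) $C=H$ and $Ax=Bx-b$, where $B\ne0$ is bounded, linear and monotone, and $S\ne\varnothing$.

(A2) For some $\beta>2$ and all $\tau\ge1$,

$$0\le\sigma<1-\sqrt{2/\beta},\qquad\sigma\le\theta_\tau\le\theta_{\tau+1}\le1,\qquad0<\xi\le\xi_\tau\le\xi_{\tau+1}<\frac1{1+\beta}.$$

(A3) $\sigma=\theta_\tau=0$ and $0<\xi\le\xi_\tau\le1$ for all $\tau\ge1$.

Conditions (A2) and (A3) are alternatives. The former is condition (E) of Ref. [2], except that $\sigma=\theta_1$ is allowed. The excluded case $B=0$ is trivial.

**Algorithm 1: Double inertial relaxed Tseng algorithm with delayed step size**

**Initialization:** Choose $\gamma,\lambda_1>0$, $l,\mu\in(0,1)$ and $v_0,v_1\in H$. Set $\tau=1$.

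**Step 1:** Form $p_\tau=v_\tau+\sigma(v_\tau-v_{\tau-1})$ and $h_\tau=v_\tau+\theta_\tau(v_\tau-v_{\tau-1})$.

**Step 2:** Form $s_\tau=P_C(h_\tau-\lambda_\tau Ah_\tau)$ and $\omega_\tau=s_\tau+\lambda_\tau(Ah_\tau-As_\tau)$.

**Step 3:** Put $v_{\tau+1}=(1-\xi_\tau)p_\tau+\xi_\tau\omega_\tau$. Let $\lambda_{\tau+1}$ be the largest number in $\{\gamma l,\gamma l^2,\dots\}$ that satisfies (2). Increase $\tau$ by 1 and return to Step 1.

For the rest of this section, (A1) and one of (A2), (A3) hold. Define

$$m_\tau=\sigma+\xi_\tau(\theta_\tau-\sigma),\qquad a_\tau=\sum_{j\ge\tau}m_\tau m_{\tau+1}\cdots m_j .$$

The sequence $\{m_\tau\}$ is nondecreasing and lies in $[0,(1+\sigma)/2]$. Hence $\{a_\tau\}$ is bounded. The step size rule gives

$$\underline\lambda:=\min\{\gamma l,\ l\mu/\|B\|\}\le\lambda_\tau\le\gamma l,\qquad\tau\ge2. \tag{4}$$

Put $\Lambda=\max\{\lambda_1,\gamma l\}$.

In the proofs we move the origin to a point of $S$, so that $b=0$. Then (2) gives

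$$\lambda_{\tau+1}\|B^2h_\tau\|\le\mu\|Bh_\tau\|. \tag{5}$$

Fix one run of the algorithm, together with its step sizes. For any sequence $x=\{x_\tau\}$ write

$$h^x_\tau=x_\tau+\theta_\tau(x_\tau-x_{\tau-1}),\qquad e^x_\tau=\xi_\tau\lambda_\tau B(I-\lambda_\tau B)h^x_\tau .$$

We call $x$ an *orbit* if

$$x_{\tau+1}=x_\tau+m_\tau(x_\tau-x_{\tau-1})-e^x_\tau,\qquad\tau\ge1. \tag{6}$$

The run $v=\{v_\tau\}$ is an orbit. So is its image under any bounded linear operator that commutes with $B$.

**Lemma 5** If $\sum\|Bh_\tau\|^2<\infty$, then $v_\tau\to P(v_1+a_1(v_1-v_0))$ strongly.

**Proof** Let $d_\tau=v_\tau-v_{\tau-1}$. The sequence $\{e^v_\tau\}$ is square summable, and $d_{\tau+1}=m_\tau d_\tau-e^v_\tau$ with $\sup m_\tau<1$. So $\{d_\tau\}$ is square summable. Put $z_\tau=v_\tau+a_\tau d_\tau$. From $a_\tau=m_\tau(1+a_{\tau+1})$ we obtain

$$z_{\tau+1}=z_\tau-(1+a_{\tau+1})\xi_\tau\lambda_\tau Bs_\tau .$$

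Moreover, $z_{\tau+1}-s_\tau=(1+a_{\tau+1})d_{\tau+1}-\theta_\tau d_\tau+\lambda_\tau Bh_\tau$ is square summable. Lemma 2 applies, and $v_\tau-z_\tau\to0$. ∎

**Lemma 6** Let $\nu\in(\mu,1)$, $\delta=(\nu-\mu)/\Lambda$ and $D=B+\delta I$. Then $D$ is invertible, and $\|B^jx\|\le\|D^jx\|$ for all $x\in H$ and integers $j\ge0$. Moreover, $g=D^{-j}Bh_\tau$ satisfies

$$\lambda_{\tau+1}\|Dg\|\le2^j\nu\|g\|. \tag{7}$$

**Proof** We have $D^{-1}=\delta^{-1}J_{1/\delta}$. The comparison of powers follows from (3), because $B$ and $D$ commute. For $j=0$, inequality (7) follows from (5). If it holds for $g$, Kato's inequality for $D$ gives

$$\lambda_{\tau+1}\|g\|^2\le2\lambda_{\tau+1}\|D^{-1}g\|\,\|Dg\|\le2^{j+1}\nu\|D^{-1}g\|\,\|g\|.$$

This proves (7) for $D^{-1}g$. ∎

Inertia causes a specific difficulty. The point $h_\tau$ can be small through cancellation while $v_\tau$ and $v_{\tau-1}$ are large, and then the test does not see the momentum. The next lemma shows that, under a sufficiently strict test, this can recur only on a rapidly decaying orbit.

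**Lemma 7** There are $\varepsilon>0$ and $K\ge1$, depending only on $\sigma$, with the following property. Let $x$ be an orbit such that, for all $\tau\ge1$,

$$\lambda_{\tau+1}\|Bh^x_\tau\|\le\varepsilon\|h^x_\tau\|,\qquad\lambda_{\tau+1}\|Be^x_\tau\|\le\varepsilon(\|h^x_\tau\|+\|e^x_\tau\|). \tag{8}$$

Then either $\sum\|x_\tau\|<\infty$, or

$$\max\{\|x_\tau\|,\|x_{\tau-1}\|,\|x_{\tau-2}\|\}\le K\|h^x_\tau\|\quad\text{for all large }\tau. \tag{9}$$

**Proof** Let $\rho^3=(1+\sigma)/2$. For an integer $N\ge2$ put $n=2N+1$ and

$$\alpha=n\big(\rho^{N-1}+39\sqrt\varepsilon\,\rho^{-n}(1-\rho)^{-2}\big).$$

Choose first $N$ and then $\varepsilon$ so that $24n\alpha\le1$. Set $K=4n$.

Fix $\tau\ge n$ and let $M=\max_{\tau-n\le i\le\tau}\|x_i\|$. For $\tau-n<i<\tau$ we have $\|h^x_i\|\le3M$ and, by (6), $\|e^x_i\|\le4M$. For $\tau-n+2\le i\le\tau-1$ put $t_i=\lambda_i/\sqrt\varepsilon$. By (8),

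$$t_i\|Bh^x_{i-1}\|\le3\sqrt\varepsilon M,\qquad t_i\|Be^x_{i-1}\|\le7\sqrt\varepsilon M .$$

By part 3) of Lemma 1,

$$\|J_{t_i}e^x_i\|=\sqrt\varepsilon\,\xi_i\|(I-J_{t_i})(I-\lambda_iB)h^x_i\|\le\sqrt\varepsilon(\|e^x_i\|+3\|h^x_i\|)\le13\sqrt\varepsilon M .$$

Apply Lemma 3 to the $n-2$ numbers $t_i$. For each of the $n-1$ resulting operators $\Pi$, the vectors $\Pi x_{\tau-n},\dots,\Pi x_\tau$ satisfy the hypothesis of Lemma 4 with $\eta=13\sqrt\varepsilon M$. Adding the resulting bounds gives

$$\|x_i\|\le n\|h^x_\tau\|+\alpha M,\qquad\tau-N-1\le i\le\tau .$$

Define $X_\tau=\max_{\tau-N-1\le i\le\tau}\|x_i\|$. Since $M\le X_\tau+X_{\tau-N}$,

$$X_\tau\le n\|h^x_\tau\|+\alpha X_\tau+\alpha X_{\tau-N}. \tag{10}$$

Call an index $\tau\ge n$ *slow* if $2\alpha X_{\tau-N}\le X_\tau$. For a slow index, (10) and $\alpha\le1/4$ give

$$X_\tau\le4n\|h^x_\tau\|\le12nX_{\tau+N}.$$

Thus the inequality in (9) holds at $\tau$. Also, $\tau+N$ is slow, because $24n\alpha\le1$.

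If every residue class modulo $N$ contains a slow index, (9) follows. Otherwise $X_\tau<2\alpha X_{\tau-N}$ along a whole residue class. The corresponding blocks cover all large indices and $2\alpha<1$, so $\sum\|x_\tau\|<\infty$. ∎

**Theorem 1** For each $\sigma\in[0,1)$ there is $\mu_0(\sigma)>0$ such that the following holds. Assume (A1), (A2) and $\mu\le\mu_0(\sigma)$. Then, for all $\gamma,l,\lambda_1,v_0,v_1$, the sequence generated by Algorithm 1 converges strongly to

$$P_S\big(v_1+a_1(v_1-v_0)\big).$$

**Proof** With $\varepsilon$ and $K$ from Lemma 7, put

$$\varepsilon'=\min\{\varepsilon,\ 1/(58K^2)\},\qquad\mu_0(\sigma)=\varepsilon'/160 .$$

Use Lemma 6 with $\nu=2\mu$, and consider the orbits

$$y=D^{-3}v,\qquad x=By,\qquad x'=Dx .$$

By Lemma 5, it suffices to prove $\sum\|Bh^y_\tau\|^2<\infty$.

*The orbits $x$ and $x'$ satisfy (8).* Let $(g,e)$ be $(h^x_\tau,e^x_\tau)$ or $(h^{x'}_\tau,e^{x'}_\tau)$. By (7),

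$$\lambda_{\tau+1}\|D^{i+1}g\|\le8\nu\|D^ig\|,\qquad i=0,1,2. \tag{11}$$

Write $\lambda=\lambda_\tau$ and $n_i=\lambda^i\|B^ig\|$. Using (11), $\delta\lambda\le1$ and part 3) of Lemma 1, we obtain

$$\begin{aligned}
\lambda_{\tau+1}\|Be\|&\le\xi_\tau\lambda_{\tau+1}(\lambda\|D^2g\|+\lambda^2\|D^3g\|)\le8\nu\xi_\tau(\lambda\|Dg\|+\lambda^2\|D^2g\|)\\
&\le8\nu\xi_\tau(2n_0+3n_1+n_2)\le80\nu(\|g\|+\|e\|).
\end{aligned} \tag{12}$$

Since $80\nu\le\varepsilon'$, both orbits satisfy (8). If either is absolutely summable, so is $\{By_\tau\}$, and we are done. We may therefore assume (9) for both.

*The orbit $y$ eventually passes the undelayed test.* Let $\tau$ be large and put $M=\max\{\|x_{\tau+1}\|,\|x_\tau\|,\|x_{\tau-1}\|\}$. By (6),

$$h^x_{\tau+1}=x_\tau+(1+\theta_{\tau+1})\big(m_\tau(x_\tau-x_{\tau-1})-e^x_\tau\big).$$

Hence, by (9) for $x'$,

$$\|Bh^x_{\tau+1}\|\le5\max\{\|x'_\tau\|,\|x'_{\tau-1}\|\}+2\|Be^x_\tau\|\le5K\|Dh^x_\tau\|+2\|Be^x_\tau\| .$$

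Multiply by $\lambda_{\tau+1}$, and use (11), (12), $\|h^x_\tau\|\le3M$ and $\|e^x_\tau\|\le4M$. Together with (9) for $x$, this gives

$$\lambda_{\tau+1}\|Bh^x_{\tau+1}\|\le(15K+14)\varepsilon'M\le29K^2\varepsilon'\|h^x_{\tau+1}\|\le\tfrac12\|h^x_{\tau+1}\| .$$

Since $x=By$, we have shown that

$$\lambda_\tau\|B^2h^y_\tau\|\le\tfrac12\|Bh^y_\tau\|\quad\text{for all large }\tau. \tag{13}$$

*Energy estimate.* The argument of Refs. [2, 3] now applies to $y$, and we include it for completeness. Put

$$\varphi_\tau=\|y_\tau\|^2,\qquad\Delta_\tau=\|y_\tau-y_{\tau-1}\|^2,\qquad q_\tau=\tfrac34\xi_\tau\lambda_\tau^2\|Bh^y_\tau\|^2,\qquad p^y_\tau=D^{-3}p_\tau .$$

We have $y_{\tau+1}=(1-\xi_\tau)p^y_\tau+\xi_\tau D^{-3}\omega_\tau$ and $(1-\xi_\tau)/\xi_\tau\ge\beta$. By (13) and part 1) of Lemma 1, for large $\tau$,

$$\varphi_{\tau+1}\le(1-\xi_\tau)\|p^y_\tau\|^2+\xi_\tau\|h^y_\tau\|^2-\beta\|y_{\tau+1}-p^y_\tau\|^2-q_\tau .$$

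Here $\|p^y_\tau\|^2=(1+\sigma)\varphi_\tau-\sigma\varphi_{\tau-1}+\sigma(1+\sigma)\Delta_\tau$, and the same identity holds for $h^y_\tau$ with $\theta_\tau$ in place of $\sigma$. Also,

$$\|y_{\tau+1}-p^y_\tau\|^2\ge(1-\sigma)\Delta_{\tau+1}-\sigma(1-\sigma)\Delta_\tau .$$

With $c=2+\beta\sigma(1-\sigma)$, it follows that

$$\varphi_{\tau+1}\le(1+m_\tau)\varphi_\tau-m_\tau\varphi_{\tau-1}+c\Delta_\tau-\beta(1-\sigma)\Delta_{\tau+1}-q_\tau .$$

By (A2), $\beta(1-\sigma)-c=\beta(1-\sigma)^2-2>0$. As $\{m_\tau\}$ is nondecreasing, $\Gamma_\tau=\varphi_\tau-m_\tau\varphi_{\tau-1}+c\Delta_\tau$ satisfies $\Gamma_{\tau+1}\le\Gamma_\tau-q_\tau$ for large $\tau$.

The inequality $\varphi_\tau\le\frac{1+\sigma}2\varphi_{\tau-1}+\Gamma_\tau$ then shows that $\{\varphi_\tau\}$ is bounded. So $\{\Gamma_\tau\}$ is bounded below, and $\sum q_\tau<\infty$. By (4), $\sum\|Bh^y_\tau\|^2<\infty$. ∎

The constant $\mu_0(\sigma)$ produced by this proof is far too small for computation. The content of Theorem 1 is its uniformity. Without inertia, a direct argument gives a usable constant.

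**Theorem 2** Assume (A1), (A3) and $\mu\le1/8$. Then $v_\tau\to P_S(v_1)$ strongly. If, in addition, $\|Bx\|\ge\varsigma\|x\|$ on $(\ker B)^\perp$ for some $\varsigma>0$, then

$$\|v_\tau-P_S(v_1)\|^2=O\Big(\big(1-\xi\underline\lambda^2\varsigma^2/30\big)^\tau\Big).$$

**Proof** Place the origin at $P_S(v_1)$ and use Lemma 6 with $\nu=0.13$. Put $y=D^{-2}v$, $w=By$ and

$$G_\tau=\sqrt{\xi_\tau}\,\lambda_\tau\|w_\tau\|,\qquad L_\tau=\sqrt{\xi_\tau}\,\lambda_\tau^2\|Dw_\tau\|,\qquad E_\tau=\|y_\tau\|^2+L_\tau^2 .$$

Part 1) of Lemma 1 and convexity of the squared norm give

$$\|y_{\tau+1}\|^2\le\|y_\tau\|^2-G_\tau^2+L_\tau^2. \tag{14}$$

Write $t=\lambda_{\tau+1}$ and $e=e^w_\tau=w_\tau-w_{\tau+1}$. By (7),

$$t\|Dw_\tau\|\le4\nu\|w_\tau\|,\qquad t\|D^2w_\tau\|\le2\nu\|Dw_\tau\|,\qquad t\|D^3w_\tau\|\le\nu\|D^2w_\tau\| .$$

These bounds, the first inequality of (3) and $\xi_\tau^2\le\xi_\tau$ yield

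$$t^2\|e\|^2\le\nu^2(16G_\tau^2+4L_\tau^2),\qquad t^4\|De\|^2\le\nu^4(64G_\tau^2+4L_\tau^2).$$

Furthermore,

$$t^2\|Dw_{\tau+1}\|\le t^2\|Dw_\tau\|+t^2\|De\|\le4\nu t\|w_{\tau+1}\|+4\nu t\|e\|+t^2\|De\| .$$

Multiplying by $\sqrt{\xi_{\tau+1}}\le1$, we get

$$L_{\tau+1}\le4\nu G_{\tau+1}+4\nu^2\sqrt{16G_\tau^2+4L_\tau^2}+\nu^2\sqrt{64G_\tau^2+4L_\tau^2}. \tag{15}$$

Fix $k<n$ and let $Q=\max\{\sum_{\tau=k}^nG_\tau^2,\ \sum_{\tau=k}^nL_\tau^2\}$. Minkowski's inequality applied to (15) gives

$$\sum_{\tau=k+1}^nL_\tau^2\le\big(4\nu+(4\sqrt{20}+\sqrt{68})\nu^2\big)^2Q\le0.962^2\,Q\le\tfrac{14}{15}Q .$$

By (14), $Q\le\|y_k\|^2+\sum_{\tau=k}^nL_\tau^2\le E_k+\frac{14}{15}Q$. Thus $Q\le15E_k$, and

$$\sum_{\tau\ge k}(G_\tau^2+L_\tau^2)\le30E_k. \tag{16}$$

Since $Bh_\tau=D^2w_\tau$, Lemma 5 gives strong convergence.

For the rate, note that $y_\tau\in(\ker B)^\perp$. With $c=\xi\underline\lambda^2\varsigma^2\le1$, we have $G_\tau^2+L_\tau^2\ge cE_\tau$ for $\tau\ge2$. By (16), the tails $T_k=\sum_{\tau\ge k}E_\tau$ are finite and satisfy $T_{k+1}\le(1-c/30)T_k$ for $k\ge2$. Finally, $\|v_k\|^2\le\|D\|^4T_k$. ∎

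The additional hypothesis always holds in finite dimensions. If $\gamma\|B\|\ge\mu$, then $c=\xi(l\mu\varsigma/\|B\|)^2$. This dependence on $\varsigma/\|B\|$ is of the same order as that of a constant step proportional to $1/\|B\|$ on skew-symmetric problems.

The last theorem covers normal operators, which include those of convex quadratics and bilinear zero-sum games. Its proof adapts Raydan's induction over the spectrum [9].

**Theorem 3** Assume (A1) and (A3), and let $B$ be normal. Then $v_\tau\to P_S(v_1)$ strongly for every $\mu\in(0,1)$.

**Proof** Complexify $H$. The spectrum of $B$ lies in the closed right half-plane. For $\operatorname{Re}z\ge0$, Lemma 1 and convexity give

$$|1-\xi_\tau(z-z^2)|^2\le1-\xi_\tau|z|^2(1-|z|^2). \tag{17}$$

Let $F_r$ be the spectral projection of $B$ for $\{|a|\le r\}$, and put $g_\tau=Bv_\tau$. We claim that $\sum\|F_rg_\tau\|^2<\infty$ for every $r$. For $r=1/(2\Lambda)$ this holds because, by (17),

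$$\|F_rv_{\tau+1}\|^2\le\|F_rv_\tau\|^2-\tfrac34\xi\lambda_\tau^2\|F_rg_\tau\|^2 .$$

Fix $\nu\in(\mu,1)$ and $c\in(1,1/\nu)$. Suppose the claim holds for $r$, and put $F=F_{cr}-F_r$. Let $\tau\ge2$.

**Case 1** If $\lambda_\tau r\le\nu$, then $\underline\lambda r\le|\lambda_\tau a|\le c\nu<1$ whenever $r<|a|\le cr$. By (17), $\|Fg_{\tau+1}\|\le q\|Fg_\tau\|$, with $q<1$ independent of $\tau$.

**Case 2** If $\lambda_\tau r>\nu$, then (5) gives $\nu\|(I-F_r)g_{\tau-1}\|\le\mu\|g_{\tau-1}\|$. Hence

$$(\nu^2-\mu^2)\|Fg_{\tau-1}\|^2\le\mu^2\|F_rg_{\tau-1}\|^2 .$$

The iteration operators are uniformly bounded and commute with $F$. So $\|Fg_{\tau+1}\|\le K'\|F_rg_{\tau-1}\|$, with $K'$ independent of $\tau$.

In both cases $\|Fg_{\tau+1}\|\le q\|Fg_\tau\|+K'\|F_rg_{\tau-1}\|$, which proves the claim for $cr$. After finitely many repetitions $r\ge\|B\|$, and Lemma 5 applies. ∎

**Remark 1** The convergence proofs use only (2) and the fact that the step sizes stay in a compact subset of $(0,\infty)$. They therefore also cover the unrounded rule

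$$\lambda_{\tau+1}=\min\Big\{\gamma,\ \frac{\mu\|h_\tau-s_\tau\|}{\|Ah_\tau-As_\tau\|}\Big\},$$

with the step left unchanged when $h_\tau=s_\tau$. Under the additional hypothesis of Theorem 2, the cap $\gamma$ can be removed, because the quotient lies in $[\mu/\|B\|,\mu/\varsigma]$.

## 3 Examples of Divergence

The following examples are exact constructions. In each one, $A$ is monotone and Lipschitz continuous on a Euclidean space and $S=\{0\}$. Thus assumptions (A)–(D) of Ref. [2] hold. Multiplying $A$ by a positive constant and dividing all step sizes by it leaves the iterates unchanged. We may therefore assume $\gamma l=1$, so that the available steps are $1,l,l^2,\dots$.

**Example 1 (a nonnormal operator)** *Let $\sigma,\theta,\xi$ be constant parameters satisfying (A2) or (A3). There is $\mu_1<1$ such that, for each $\mu\in(\mu_1,1)$ and all sufficiently small $l$, Algorithm 1 has an unbounded run for a strongly monotone linear operator on $C=\mathbb R^3$. If $\sigma=\theta=0$ and $\xi=1$, one can take $\mu_1=\sqrt{2/7}<0.54$.*

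**Proof** We construct a run whose steps repeat the pattern $l,1,1$. Let $m=m_\tau$. On an eigenvector with eigenvalue $a$, a step $\lambda$ acts on $(v_\tau,v_\tau-v_{\tau-1})$ by

$$T(w)=\begin{pmatrix}1-w&m-\theta w\\-w&m-\theta w\end{pmatrix},\qquad w=\xi(\lambda a-\lambda^2a^2).$$

One period acts by $M_l(a)=T(\xi(a-a^2))^2\,T(\xi(la-l^2a^2))$. Put

$$\chi=1+\theta+m+2\theta m,\qquad c=\frac{2(1+m+m^2)}{\xi\chi}>\frac14 .$$

Direct calculation gives

$$\det(M_0(a)-I)=\xi^2\chi\,(a-a^2)(a^2-a+c).$$

The root $1$ and the nonreal roots $a_\pm$ of $a^2-a+c$ are simple. In particular, $M_0(a)-I$ has rank one at these roots. For $a=1$, a fixed vector is $(1,0)$, and the three successive values of $h$ are $1,1,1$. For $a=a_\pm$, a fixed vector is $(1+\theta-m,2)$, and the values of $h$ are

$$(\eta_1,\eta_2,\eta_3)=(1+3\theta-m,\ \chi,\ -\chi).$$

Consider the monotone matrices

$$W(t_1,t_2,t_3)=\begin{pmatrix}t_1&-t_2&0\\t_2&0&-t_3\\0&t_3&0\end{pmatrix},\qquad t_i>0,$$

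with characteristic polynomial $a^3-t_1a^2+(t_2^2+t_3^2)a-t_1t_3^2$. The matrix $B_0=W(2,\sqrt{1+c/2},\sqrt{c/2})$ has eigenvalues $1,a_\pm$.

Let $B_0f=f\ne0$ and $Y=\ker(B_0^2-B_0+cI)$. If $f$ were orthogonal to the plane $Y$, it would also satisfy $B_0^{\mathrm T}f=f$. This is impossible, since $B_0+B_0^{\mathrm T}=\operatorname{diag}(4,0,0)$. So we can choose $f'\in Y$ with $\langle f,f'\rangle>0$.

With the steps $0,1,1$, each $t$ gives a periodic orbit with $h_i=f+t\eta_if'$ for $i=1,2,3$. For this orbit,

$$\|B_0^2h_i\|^2-\|B_0h_i\|^2=-2ct\eta_i\langle f,f'\rangle+O(t^2).$$

Fix a small $t>0$. The ratios $r_i=\|B_0^2h_i\|/\|B_0h_i\|$ then satisfy $\mu_1:=\max\{r_1,r_2\}<1<r_3$.

For small $l>0$, the equation $\det(M_l(a)-(1+l)I)=0$ has a real root near $1$ and a conjugate pair near $a_\pm$. The corresponding kernel vectors can be chosen to converge to the fixed vectors above as $l\to0$. The formula for the characteristic polynomial provides strongly monotone matrices $B_l=lI+W(t_1,t_2,t_3)\to B_0$ with these three roots as eigenvalues. Their eigenvectors can also be chosen to converge.

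Combining these vectors gives a real orbit for $B_l$, with steps $l,1,1,\dots$, that is multiplied by $1+l$ in each period. Its three ratios tend to $r_1,r_2,r_3$. For $\mu\in(\mu_1,1)$ and small $l$, the first two are below $\mu$ and the third lies in $(\mu,\mu/l)$. Hence, starting from $\lambda_1=l$, rule (2) selects exactly these steps.

If $\sigma=\theta=0$ and $\xi=1$, then $B_0=W(2,\sqrt2,1)$ and $(I-B_0+B_0^2)^2=I$. Any vector can therefore serve as $h_1=h_2$. Choose it so that $B_0h_1=(2\sqrt2,3,5)$. Then

$$B_0^2h_1=(\sqrt2,-1,3),\qquad B_0h_3=(4\sqrt2,3,1),\qquad B_0^2h_3=(5\sqrt2,7,3).$$

Thus $r_1^2=r_2^2=2/7$ and $r_3^2=18/7$. ∎

For Barzilai–Borwein gradient methods, failure on nonlinear problems was shown by Burdakov et al. [15], and failure under constraints by Dai and Fletcher [16]. The next two examples show the same phenomena for rule (2), however small $\mu$ is.

**Example 2 (a nonlinear operator)** *Assume (A2) or (A3). For all $\mu,l\in(0,1)$, there is a strongly monotone Lipschitz operator on $C=\mathbb R$ for which a run of Algorithm 1 tends to $+\infty$.*

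**Proof** Set $Ax=64x/\xi$ for $x\le0$ and $Ax=\mu x+\phi(x)$ for $x\ge0$. The function $\phi$ is defined along the run. Start from $v_0=v_1=1$ and $\lambda_1\le1/32$. Suppose that, at an odd index $\tau$,

$$0\le v_{\tau-1}\le v_\tau=:V,\qquad\lambda_\tau\le1/32. \tag{18}$$

Define $\phi=6V$ on $[V/4,4V]$.

Then $h_\tau\in[V,2V]$ and $0\le\lambda_\tau Ah_\tau\le V/4$, so $s_\tau\in[3V/4,2V]$. Between these two points $A$ has slope $\mu$, and hence $\lambda_{\tau+1}=1$. Since $0\le\lambda_\tau As_\tau\le V/4$, we also have

$$v_{\tau+1}-v_\tau\in[-V/4,V],\qquad h_{\tau+1}\in[V/2,3V].$$

At the next iteration, $s_{\tau+1}\le-3V$, so $h_{\tau+1}-s_{\tau+1}\le2|s_{\tau+1}|$. On the other hand, $Ah_{\tau+1}-As_{\tau+1}\ge64|s_{\tau+1}|$. Therefore $\lambda_{\tau+2}\le1/32$. Moreover,

$$v_{\tau+2}-v_{\tau+1}\ge-V/4-\xi_{\tau+1}As_{\tau+1}\ge192V-V/4 .$$

Thus (18) holds at $\tau+2$, with $V'=v_{\tau+2}\ge192V$.

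The intervals on which $\phi$ is prescribed are disjoint, so the construction is consistent. Put $\phi(0)=0$ and interpolate linearly on the remaining intervals. The slope is 24 on $[0,1/4]$, and it is positive and at most $6V'/(V'/4-4V)<27$ on each later gap. All slopes of $A$ therefore lie in $[\mu,64/\xi]$. ∎

**Example 3 (one linear constraint)** *Let $\sigma=\theta_\tau=0$ and $\xi_\tau=1$. For all $\mu,l\in(0,1)$, Algorithm 1 has an unbounded run for a monotone linear operator on $\mathbb R^3$, with $C$ a plane through the origin.*

**Proof** Let $\ell$ be the largest available step with $3\ell/2\le\mu$, so that $\ell<2/3$. By the intermediate value theorem, there is $R\in(1,5/4)$ with

$$1+R+\ell R\alpha=\tfrac94,\qquad\text{where }\alpha=\tfrac12(1-\ell R)>0 .$$

Choose $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta=\alpha$ and $|\zeta|^2=1+R$, and put $\kappa=\sqrt{\ell R/\alpha}$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and define

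$$C=\mathbb C\times\{0\},\qquad U(x,t)=x-\kappa t,\qquad A=U^*\zeta U,$$

where $U^*y=(y,-\kappa\operatorname{Re}y)$. Then $\langle Av,v\rangle=\alpha|Uv|^2\ge0$ and $S=\{0\}$.

Start from $v_1=(1/\zeta,0)$ and $\lambda_1=1$. Then $v_1-s_1=(1,0)$, and $A(v_1-s_1)=(\zeta,-\kappa\alpha)$ has norm $3/2$. Hence $\lambda_2=\ell$. Using $\zeta+(1+R)/\zeta=1-\ell R$, we find

$$v_2=(-R/\zeta-\ell R,\ -\kappa\alpha),\qquad Uv_2=-R/\zeta,\qquad s_2=(-R/\zeta,0).$$

Thus $Av_2=As_2$, which gives $v_3=s_2=-Rv_1$ and $\lambda_3=1$. By homogeneity, $v_{2k+1}=(-R)^kv_1$. ∎

## 4 Conclusions

Delaying the Armijo test by one iteration turns the algorithm of Ref. [2] into a search-free method of Barzilai–Borwein type. Under the original conditions on inertia and relaxation, and for $\mu\le\mu_0(\sigma)$, it converges strongly for every solvable equation with a continuous monotone affine operator. The limit does not depend on the step sizes.

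The delayed rule cannot replace the line search in general. For every $\mu$ it can diverge on a strongly monotone nonlinear equation and, without inertia or relaxation, on a linear problem with one constraint.

For the method without inertia or relaxation, the best bound on $\mu$ that works for all problems in (A1) and all $l$ lies between $1/8$ and $\sqrt{2/7}$. We have not determined this number, nor obtained a value of $\mu_0(\sigma)$ of practical size.
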